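# Weighting the path-norm by activations: optimal weights, their price and their limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L^1$ path-norm bounds the generalization error of ReLU networks of any width, but it charges every path in full, however rarely the data use it. We determine how much a rarely active path can be discounted. Its activation probability turns out to be the wrong statistic. Split the gates of a path into two groups according to the sign of their effect on the output, and let $\pi^+$ and $\pi^-$ be the probabilities that each group is entirely open. For general DAG ReLU networks with biases, skip connections and pooling, we prove a width-free generalization bound in which the path has weight $\sqrt{\min(\pi^+,\pi^-)}$. The cost is a polylogarithmic factor per inspected gate.

Up to this factor, the weight is optimal for every joint law of the ReLU gates. A logarithmic cost per gate is unavoidable, and no positive power of the activation probability is compatible with a prefactor polynomial in the depth.

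## 1 Introduction

Norm-based bounds aim to explain why very wide networks can learn from few examples. One of the main tools is the $L^1$ path-norm $\|\Phi(\theta)\|_1=\sum_p|\Phi_p(\theta)|$, where $\Phi_p(\theta)$ is the product of the weights along a path $p$ (Neyshabur et al., 2015; Barron & Klusowski, 2019). Gonon et al. (2024) extended the associated bound to all DAG ReLU networks with pooling, and found it about 30 orders of magnitude too large on a ResNet18. Their analysis treats each path as active on each input. They therefore asked for bounds involving *expected* path-activations, or expected slopes.

To our knowledge, rare activations in ReLU networks have so far been exploited only with one hidden layer, or in bounds that depend on the width. The obstacle is the contraction principle behind width-free bounds: in removing a ReLU, it forgets where that ReLU was active.

*This work identifies the weight that a path should receive, given how the data activate it.*

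First, **we prove a width-free bound in which each path is discounted according to its activations** (Theorem 3.1). We factor the activation of a path into two *half-activations*, with means $\pi^+$ and $\pi^-$, and give the path the weight $\sqrt{\min(\pi^+,\pi^-)}$. At fixed depth and up to logarithms, the sample complexity drops from the square of the total path mass to at most *total mass times mean half-active mass*. Table 1 compares this with earlier results.

Second, **this weight is optimal for every joint law of the gates along a path** (Theorem 3.2). In particular, the most natural answer to the question of Gonon et al. is false. Their bound can be tight up to a logarithm even when almost all the path mass is never active and all slopes on the data are at most 2.

Third, **activations have a price that grows with depth**. A factor $(\log n)^{\Theta(k)}$ is necessary and sufficient to use a fixed number $k$ of gates per path (Theorems 3.1 and 4.1). If the prefactor must be polynomial in the depth, no positive power of the activation probability can be used (Theorem 4.2).

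**Table 1.** Bounds for $n$ examples, up to constants, for a 1-Lipschitz loss and normalized inputs. In the middle rows, the $s$ hidden neurons have unit Euclidean weight bounds, and at most $\kappa$ are active per input.

| | Architecture | Activations used | Bound $\times\sqrt n$ |
|---|---|---|---|
| Gonon et al. (2024) | DAG with pooling | none | $C\sum_p\lvert\Phi_p\rvert$ |
| Awasthi et al. (2024) | one hidden layer | sparsity | $\sqrt{s\kappa d_{\rm in}}$, up to logarithms |
| Li et al. (2026) | one hidden layer | sparsity | $\sqrt{s\kappa}\,\log^{3/2}n$ |
| Theorem 3.1 | DAG with pooling | $k$ gates per path, jointly | $C(c\log n)^{5k/2}\sum_p\lvert\Phi_p\rvert\sqrt{\min(\pi_p^+,\pi_p^-)}$ |

**Paper structure.** Section 2 defines half-activations. Section 3 states the bound and its optimality, and Section 4 treats depth. Appendices A–D contain the proofs, and Appendix E discusses related works. The letter $c$ denotes a universal positive constant that may change between occurrences.

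## 2 ReLU model and half-activations

### 2.1 ReLU model

We use the model of Gonon et al. (2024). Write $\mathrm{ord}_q$ for the $q$-th largest entry of a vector. The neurons are the vertices of a directed acyclic graph (DAG) with $d_{\rm in}$ inputs, $d_{\rm out}$ outputs and depth $D$. A non-input neuron $v$ computes one of

$$b_v+\sum_u\theta^{u\to v}u,\qquad \mathrm{ReLU}\Big(b_v+\sum_u\theta^{u\to v}u\Big),\qquad b_v+\mathrm{ord}_q\big((\theta^{u\to v}u)_u\big),$$

where $u$ ranges over its antecedents. Outputs are of the first kind. Neurons of the third kind are *pooling* neurons, and $K\ge2$ bounds their number of antecedents. The realized function is $R_\theta$.

A path $p$ starts at any neuron and ends at an output. Its coefficient $\Phi_p(\theta)$ is the product of its edge weights, multiplied by the bias of its first neuron if that neuron is not an input. The *mass* of a set of paths is the sum of their $|\Phi_p(\theta)|$. Paths with $\Phi_p(\theta)=0$ are ignored.

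### 2.2 Half-activations and the activated path-norm

The *gates* of $p$ are its ReLU neurons and the pooling neurons that it enters through an edge. They are numbered $1,2,\dots$ from the output. The *sign* of a gate is the sign of the product of the weights that follow it on $p$.

**Definition 2.1 (half-activations).** Fix $\theta$ and an input $x$.

- A ReLU gate is *up-open* if its output is positive. It is always *down-open*.
- At a gate $\mathrm{ord}_q$, rank the weighted inputs in decreasing order, with any fixed rule for ties. The gate is *up-open* if $p$ enters with rank at most $q$, and *down-open* if $p$ enters with rank at least $q$.

Set $a_p^+(\theta,x)=1$ if all positive gates of $p$ are up-open and all negative gates are down-open, and $a_p^+(\theta,x)=0$ otherwise. Define $a_p^-$ by exchanging "up" and "down".

A *window* $W$ is a set of consecutive positive integers. We define $a^\pm_{p,W}$ in the same way, inspecting only the gates whose numbers lie in $W$.

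The product $a_p=a_p^+a_p^-$ is the usual path-activation. Without pooling, $a_p^+=1$ means that all positive ReLUs on $p$ fire, and $a_p^-=1$ that all negative ones do.

**Definition 2.2 (activated path-norm).** For a distribution $Q$ on inputs, let

$$\mathcal A_W(\theta,Q)=\sum_p|\Phi_p(\theta)|\,\sqrt{\min\big(\mathbb E_Q\,a^+_{p,W},\ \mathbb E_Q\,a^-_{p,W}\big)}.$$

**It refines the path-norm.** It is invariant under neuron rescalings. It is at most $\|\Phi(\theta)\|_1$, with equality for $W=\emptyset$. A window containing one ReLU gate gives the square root of its firing rate. A window containing one max-pooling gate with $K$ equally likely winners gives $K^{-1/2}$.

**Why two halves?** The neuron $\mathrm{ReLU}(1-2u)$, with $u\in\{0,1\}$ the output of another ReLU, reveals $u$ completely. Yet no path through both neurons is ever active. A path can thus matter by closing a gate. The paths with $a_p^+=1$ certify that the output is at least its actual value, and those with $a_p^-=1$ certify that it is at most that value.

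**It is easy to bound.** For either sign $\tau$, Cauchy–Schwarz gives

$$\mathcal A_W(\theta,Q)^2\le\|\Phi(\theta)\|_1\cdot\mathbb E_Q\sum_p|\Phi_p(\theta)|\,a^\tau_{p,W}.\tag{1}$$

When all gates are inspected, the last sum is computed by a forward pass that carries one number per sign at each neuron and swaps the two across negative edges.

## 3 Generalization bound

### 3.1 Main result

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, and let $\ell$ be a loss with $\mathbb E|\ell(0,Y)|<\infty$. Define

$$\mathrm{gen}(\theta)=\mathbb E_{X,Y}\,\ell(R_\theta(X),Y)-\frac1n\sum_{i=1}^n\ell(R_\theta(X_i),Y_i).$$

Let $\mu$ be the law of $X$, let $\mu_n$ be the empirical law of the $X_i$, and set $\bar\mu=(\mu+\mu_n)/2$.

**Theorem 3.1.** *Let $n\ge2$. Assume that $\|X\|_\infty\le B$ with $B\ge1$, and that $\ell(\cdot,y)$ is $L$-Lipschitz for the Euclidean norm for every $y$. For every architecture, every window $W$ of size $k\ge0$ and every estimator $\hat\theta$,*

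$$\mathbb E\,\mathrm{gen}(\hat\theta)\le\frac{c\,LBC\,(c\log n)^{5k/2}}{\sqrt n}\ \Big(\mathbb E\,\mathcal A_W(\hat\theta,\bar\mu)^2\Big)^{1/2},$$

*where $C=\big(D\log K+\log(2d_{\rm in}d_{\rm out})\big)^{1/2}$.*

The activations are those of the trained network, and no stability or margin is assumed for them. The measure $\bar\mu$ involves no labels. For $k=0$ we recover the bound of Gonon et al. (2024) for bounded inputs, up to a constant. Layers outside the window enter the prefactor only through $C$.

For example, suppose that each inspected gate fires with probability at most $\pi$ given that the preceding inspected gates of the same sign fire. One sign occurs at least $k/2$ times, so the path is discounted by $\pi^{k/4}$. If all the gates have the same sign, the discount is $\pi^{k/2}$.

*Sketch of proof.* **Known ingredients.** We unfold the network into a tree of sums and order statistics. The gates above and below the window are removed by peeling (Golowich et al., 2018; Gonon et al., 2024).

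**New ingredients.** Each path is assigned to its rarer half-activation. This equips each node with two penalties, $\Gamma^+$ and $\Gamma^-$. We track a Rademacher complexity in which a point with sign $\varepsilon_i$ pays only $\Gamma^{\varepsilon_i}$. Sums of any width leave this complexity unchanged.

Gates erase penalties, so contraction does not apply to them. Instead, we convert the complexity bound into small families of approximants, with error $\Gamma^+$ on one side and $\Gamma^-$ on the other. These pass through order statistics. A chaining lemma for such asymmetric errors then restores the complexity bound, losing a factor $\log^5n$. ∎

### 3.2 Could another weight do better?

All our lower bounds use scalar outputs, the loss $\ell(\hat y,y)=-y\hat y$, and labels that are uniform signs independent of the inputs. The test error is then zero.

**Theorem 3.2.** *Let $k\ge1$, let $s\in\{\pm1\}^k$, and let $\nu$ be any law on $\{0,1\}^k$. Set*

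$$\alpha=\min_{\tau=\pm1}\nu\{\omega:\ \omega_j=1\text{ whenever }s_j=\tau\},$$

*and let $m\le\alpha n$ be a power of two. There are an architecture with $m+k$ inputs and $k$ ReLUs in series, a distribution with $B=4$, and an estimator with the following properties.*

1. *Apart from side paths of total mass $k$, all paths cross the $k$ ReLUs with signs $s$. These main paths have total mass at most $\sqrt m$.*
2. *The firing pattern of the trained ReLUs has law $\nu$ on a fresh input. The patterns on the training inputs are iid with law $\nu$.*
3. *$\mathbb E\,\mathrm{gen}(\hat\theta)\ge\frac14\sqrt{m\alpha/n}$.*

**The weight is optimal.** Consider any valid bound of the form $\Lambda n^{-1/2}\sum_p|\Phi_p|\varphi_p$, where $\varphi_p\in[0,1]$ depends on the signs and the joint law of the gates of $p$. Theorem 3.2 forces

$$\varphi(s,\nu)\ge\frac{\sqrt\alpha}{4\Lambda}-\frac k{\sqrt m}.$$

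With $m>\alpha n/2$, the last term is negligible once $\alpha\gg k\Lambda/\sqrt n$. Theorem 3.1 attains the weight $\sqrt\alpha$.

**Expected activations and slopes do not suffice.** Take $s=(-1,+1)$ and $\nu$ uniform on $\{(1,0),(0,1)\}$, so that $\alpha=1/2$. No main path is ever active. At every point of the support, the active mass and $\|\nabla_xR_{\hat\theta}\|_1$ are at most 2. Nevertheless, the expected generalization error is at least $\frac14\sqrt{m/(2n)}$, while $\|\Phi\|_1\le\sqrt m+2$. For $m>n/4$, this error exceeds $1/12$.

## 4 The price of depth

The prefactor of Theorem 3.1 is exponential in $k$. This is unavoidable even for ReLU networks whose gates are all positive, for which $a_p^+=a_p$ and $a_p^-=1$. Both theorems below use such networks, with $B=1$.

**Theorem 4.1.** *Let $k\ge1$, let $b$ be a power of two, and let $n=2(b2^b)^k$. There is an architecture with at most $k$ gates per path, $D=O(k)$ and $\log d_{\rm in}=O(k\log n)$, together with a distribution and an estimator, such that*

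$$\mathbb E\,\mathrm{gen}(\hat\theta)\ge\frac1{2e}\qquad\text{and always}\qquad \mathcal A_{\{1,\dots,k\}}(\hat\theta,\bar\mu)\le(75/b)^{k/2}\sqrt n.$$

Since $b\ge\log_2(n)/(3k)$, the factor $(c\log n)^{5k/2}$ cannot be reduced below $(c\log(n)/k)^{k/2}/\sqrt{k\log n}$.

One might hope to avoid this cost by accepting a weaker discount than the square root. This also fails.

**Theorem 4.2.** *For every $\beta\in(0,1]$ there is $\gamma>0$ with the following property. For infinitely many $n$, there is an architecture with $D=O(\log n)$ and $\log d_{\rm in}=O_\beta(\log^2n)$, together with a distribution and an estimator, such that*

$$\mathbb E\,\mathrm{gen}(\hat\theta)\ge\frac1e\qquad\text{and always}\qquad \sum_p|\Phi_p(\hat\theta)|\,(\mathbb E_{\bar\mu}\,a_p)^\beta\le n^{1/2-\gamma}.$$

Thus the weights $(\mathbb E_{\bar\mu}a_p)^\beta$ admit no bound with prefactor $n^{-1/2}\,\mathrm{poly}(D,\log n,\log d_{\rm in})$.

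## 5 Conclusion

**Contribution.** With a bounded number of inspected gates, the best weight for a path is $\sqrt{\min(\pi^+,\pi^-)}$, up to logarithms. With unboundedly many gates and a prefactor polynomial in the depth, the best exponent drops from $1/2$ to $0$.

**Limitations and open questions.** These results concern rates. We report no experiments and do not claim an informative bound on ImageNet. A path active on one training input keeps a weight of at least $(2n)^{-1/2}$, so the gain there could exceed about three orders of magnitude only if most of the mass is inactive on the whole training set. The best exponent of $\log n$ per gate lies between $1/2$ and $5/2$. We do not know whether the inspected gates must be consecutive.

# Supplementary material

## A Formulas and peeling

Fix inputs $x_1,\dots,x_n$ and identify functions with vectors in $\mathbb R^n$. The variables $\varepsilon$ are independent uniform signs.

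**Definition A.1.** A *formula over* $\mathcal H\subset\mathbb R^n$ is a finite rooted tree. A leaf $l$ computes $w_lh_l$, with $w_l\ge0$ and $h_l\in\mathcal H$. An inner node computes either the sum of its children or an order statistic $\mathrm{ord}_q$ of at most $K$ children. The *mass* of the formula is $\sum_lw_l$. Its *height* is the largest number of order nodes on a branch.

At every index $i$, each order node carries a ranking of its children by decreasing value. Set $a_l^+(i)=1$ if, at every order node above $l$, the child leading to $l$ has rank at most $q$. Otherwise set $a_l^+(i)=0$. Define $a_l^-(i)$ likewise with "at least $q$".

**Lemma A.1.** *Each output coordinate of $R_\theta/B$ is computed by a formula of height at most $D$ over*

$$\mathcal H_{\rm in}=\{\pm1,\ \pm1/B\}\cup\{\pm(x_{i,u}/B)_i:\ u\le d_{\rm in}\}.$$

*Its leaves of positive weight correspond to the paths ending at that output, with $w_l=|\Phi_p|$. The order nodes above $l$ are the gates of $p$, and the conditions defining $a_l^\pm$ and $a_p^\pm$ agree gate by gate.*

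*Proof.* Duplicate shared neurons to obtain a tree. Write $\mathrm{ReLU}(z)=\mathrm{ord}_1(0,z)$, where $0$ is a leaf of weight zero, ranked first in a tie. Push the edge weights to the leaves, using positive homogeneity and

$$-\mathrm{ord}_q(z_1,\dots,z_{K'})=\mathrm{ord}_{K'+1-q}(-z_1,\dots,-z_{K'}).$$

Each use of this identity reverses the ranking and exchanges the two rank conditions. A gate is reversed an odd number of times exactly when it is negative. ∎

The next lemma is a version of the peeling argument of Golowich et al. (2018) and Gonon et al. (2024).

**Lemma A.2.** *Let $\mathcal H\subset\mathbb R^s$ be symmetric, with $\|h\|_2\le\sqrt s$ for all $h\in\mathcal H$ and $\mathbb E\sup_h\langle\varepsilon,h\rangle\le\rho\sqrt s$. Let $Z$ be the supremum of $\langle\varepsilon,F\rangle$ over formulas $F$ over $\mathcal H$ of mass at most 1 and height at most $D$. Then copies $Z_1,\dots,Z_m$ of $Z$ satisfy*

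$$\mathbb E\max_vZ_v^2\le cs\big(\rho^2+D\log K+\log(2m)\big).$$

*Proof.* Gonon et al. (2024, Lemma D.1) prove that, for $T\subset(\mathbb R^{K'})^s$ and convex nondecreasing $g$,

$$\mathbb E\sup_{z\in T}g\Big(\sum_i\varepsilon_i\,\mathrm{ord}_q(z_i)\Big)\le\mathbb E\sup_{z\in T}g\Big(\sum_{i,j}\varepsilon_{i,j}z_{i,j}\Big).\tag{2}$$

Let $Z^{(t)}\ge0$ be the supremum at height at most $t$. For $t\geq1$, linearity lets us restrict to formulas rooted at an order node, viewing $h$ as $\mathrm{ord}_1(h)$. There are at most $K^2$ choices of $(q,K')$ at the root.

The masses of the children sum to at most 1. Hence the last sum in (2) is at most the maximum of $K'$ copies of $Z^{(t-1)}$. Taking $g(z)=e^{\lambda z}$ with $\lambda>0$ gives

$$\mathbb Ee^{\lambda Z^{(t)}}\le K^3\,\mathbb Ee^{\lambda Z^{(t-1)}}.$$

The function $Z^{(0)}$ is convex and $\sqrt s$-Lipschitz in $\varepsilon$, so $\mathbb P(Z^{(0)}>\rho\sqrt s+u)\le e^{-u^2/(8s)}$ (Boucheron et al., 2013, Theorem 6.10). Therefore

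$$\mathbb Ee^{\lambda\max_vZ_v}\le c\,mK^{3D}e^{\lambda\rho\sqrt s+c\lambda^2s}.$$

Apply Chernoff's bound and integrate the tail. ∎

## B A contraction theorem that remembers activations

Let $\mathcal H_0$ be the set of functions computed by formulas over $\mathcal H_{\rm in}$ of mass at most 1 and height at most $D$. It is symmetric, contains the constant 1, and lies in $[-1,1]^n$.

**Definition B.1.** A *record* is a tuple $(f,\Gamma^+,\Gamma^-,M)\in\mathbb R^n\times\mathbb R_+^n\times\mathbb R_+^n\times\mathbb R_+$. We define classes of records recursively.

- A *leaf record* is given by $h\in\mathcal H_0$, $\tau=\pm1$, $w\ge0$ and $\lambda>0$, through
$$f=w(h+\tau)/2,\qquad\Gamma^\tau=w\lambda,\qquad\Gamma^{-\tau}=0,\qquad M=w/\lambda.$$
The class $\mathcal C_0$ consists of finite sums of leaf records.
- A record of $\mathcal G_t$ is built from finitely many records $(f_j,\Gamma_j^\pm,M_j)\in\mathcal C_{t-1}$, a rank $q$, and real constants $e_j$ with $\mathrm{ord}_q((e_j)_j)=0$. At each index, rank the values $f_j+e_j$ in decreasing order, breaking ties arbitrarily. Set
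$$f=\mathrm{ord}_q((f_j+e_j)_j),\quad \Gamma^+=\sum_{\mathrm{rank}(j)\le q}\Gamma_j^+,\quad \Gamma^-=\sum_{\mathrm{rank}(j)\ge q}\Gamma_j^-,\quad M=\sum_jM_j.$$
The class $\mathcal C_t$ consists of finite sums of records of $\mathcal G_t$.

Using a single child shows that $\mathcal C_{t-1}\subset\mathcal G_t$. For any of these classes $\mathcal C$, define

$$\mathfrak R(\mathcal C)=\max_{S\subset\{1,\dots,n\}}\ \mathbb E\sup_{\mathcal C:\,M\le1}\ \sum_{i\in S}\big(\varepsilon_if(i)-\Gamma^{\varepsilon_i}(i)\big).$$

**Theorem B.1.** *If $\mathfrak R(\mathcal C_{t-1})\le r$ with $r\ge1$, then $\mathfrak R(\mathcal C_t)\le cr\log^5n$.*

We use three elementary facts. Inequalities between vectors are coordinatewise.

**Scaling.** All the classes are invariant under

$$(f,\Gamma^\pm,M)\mapsto(af,\ a\lambda\Gamma^\pm,\ aM/\lambda),\qquad a,\lambda>0.\tag{3}$$

A record with $M=0$ is zero. A sum with $M\le1$ is thus a convex combination of zero and of its terms rescaled to $M=1$. In particular, $\mathfrak R(\mathcal C_t)=\mathfrak R(\mathcal G_t)$.

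**Passing through a gate.** For a record of $\mathcal G_t$, a sign $\tau$, vectors $\phi_j$ and $\eta\ge0$,

$$\big(\forall j:\ \tau f_j\le\tau\phi_j+\Gamma_j^\tau+\eta\big)\ \Longrightarrow\ \tau f\le\tau\,\mathrm{ord}_q((\phi_j+e_j)_j)+\Gamma^\tau+\eta.\tag{4}$$

For $\tau=+1$, the $q$ children of rank at most $q$ all satisfy $\phi_j+e_j\ge f-\Gamma^+-\eta$, which proves (4). For $\tau=-1$, use the children of rank at least $q$.

**Size.** Every record satisfies, for both signs,

$$\tau f\le\sqrt{M\Gamma^\tau}\le\Gamma^\tau+M/4.\tag{5}$$

Indeed, $\tau f\le\Gamma^\tau+M/4$ holds at leaves and is preserved by sums. It is preserved by gates, by (4) with $\phi_j=0$. Apply it after (3) and optimize over $\lambda$.

The proof of Theorem B.1 rests on two lemmas, which we prove after it.

**Lemma B.1 (asymmetric approximation).** *Under the assumption of Theorem B.1, for each integer $m\ge1$ there is a set $\mathcal B_m\subset\mathbb R^n$ with $\log|\mathcal B_m|\le crm\log^2(mn)$ and the following property. For every record of $\mathcal G_t$ with $M\le m$, some $\phi\in\mathcal B_m$ satisfies $\tau f\le\tau\phi+\Gamma^\tau+2$ for both signs.*

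**Lemma B.2 (asymmetric chaining).** *For each $J\ge1$ there are functions $u_j:\mathbb R^j\to[-2^{1-j},2^{1-j}]$, $1\le j\le J$, with the following property. Let $\tau=\pm1$, $g\ge0$ and $\phi_0=0$. If real numbers $v,\phi_1,\dots,\phi_J$ satisfy*

$$v\le\tau\phi_j+\sqrt{2^{-j}g}\qquad(0\le j\le J),$$

*then, writing $u_j=u_j(\phi_1,\dots,\phi_j)$,*

$$v-g\le2^{-J}+\sum_{j=1}^J\Big(\tau u_j-\frac{2^j}{48J}u_j^2\Big).$$

The hypothesis controls the error on one side only. The increments $u_j$ nevertheless do not depend on $\tau$, $v$ or $g$.

*Proof of Theorem B.1.* Let $J=\lceil\log_2n\rceil$, and take a record of $\mathcal G_t$ with $M\le1$.

**Step 1: one approximant per level.** Fix $1\le j\le J$ and set $m=144\cdot2^j$. For each $\delta\in\{2^{-J},\dots,1/2,1\}$, apply Lemma B.1 to the rescaled record $(f/\delta,\ \Gamma^\pm/(m\delta^2),\ mM)$. This gives $\phi^\delta\in\delta\mathcal B_m$ with

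$$\tau f\le\tau\phi^\delta+2\delta+\frac{\Gamma^\tau}{m\delta}.$$

Define $\phi_j$ coordinatewise. Start from $\phi^{2^{-J}}$, and project successively onto $[\phi^\delta-3\delta,\phi^\delta+3\delta]$ for increasing $\delta$.

Fix a coordinate and a sign with $\Gamma^\tau\le9$. Let $\delta_*$ be the smallest listed $\delta\ge\sqrt{\Gamma^\tau/m}$, so that $\delta_*\le2\sqrt{\Gamma^\tau/m}+2^{-J}$. For every $\delta\ge\delta_*$ we have $\tau f\le\tau\phi^\delta+3\delta$. After the projection at $\delta_*$, the current value $z$ therefore satisfies $\tau z\ge\tau f-6\delta_*$. Later projections preserve this inequality. Hence

$$\tau f-6\cdot2^{-J}\le\tau\phi_j+\sqrt{2^{-j}\Gamma^\tau}.$$

By (5), this also holds for $j=0$ with $\phi_0=0$.

**Step 2: chaining.** Applying Lemma B.2 coordinatewise gives

$$\tau f-\Gamma^\tau\le\frac7n+\sum_{j=1}^J\Big(\tau u_j-\frac{2^j}{48J}u_j^2\Big).\tag{6}$$

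This also holds when $\Gamma^\tau>9$: the left side is then below $-6$ by (5), while the right side is at least $-3$.

The vector $u_j$ is determined by $\phi_1,\dots,\phi_j$. It thus lies in a fixed set $\mathcal U_j$ with $\log|\mathcal U_j|\le cr2^j\log^3n$. For $\kappa>0$ and real $u$, we have $\mathbb Ee^{2\kappa(\varepsilon u-\kappa u^2)}\le1$. Consequently,

$$\mathbb E\max_{u\in\mathcal U_j}\sum_{i\in S}\big(\varepsilon_iu(i)-\kappa u(i)^2\big)\le\frac{\log|\mathcal U_j|}{2\kappa}.$$

Take $\tau=\varepsilon_i$ in (6) and sum over $i\in S$. We obtain $\mathfrak R(\mathcal G_t)\le7+crJ^2\log^3n$. ∎

*Proof of Lemma B.1.* **Step 1: a partial concept class.** Let $U$ be the set of the $2mn$ pairs $(i,z)$ with $z\in\{-m+\frac12,\dots,m-\frac12\}$. A record of $\mathcal C_{t-1}$ with $M\le m$ gives $(i,z)$ the label $\tau$ if

$$\tau(f(i)-z)-\Gamma^\tau(i)\ge1/2,$$

and no label if neither sign qualifies. The two signs cannot both qualify.

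A subset of $U$ is *shattered* if every full labeling of it occurs. A shattered set has distinct indices $i$, since for $z<z'$ no record labels $(i,z)$ with $-1$ and $(i,z')$ with $+1$. If $\{(i,z_i):i\in S\}$ is shattered, then for each $\varepsilon$ some record satisfies

$$\sum_{i\in S}\big(\varepsilon_if(i)-\Gamma^{\varepsilon_i}(i)\big)\ge|S|/2+\sum_{i\in S}\varepsilon_iz_i.$$

Dividing the record by $m$ and taking expectations gives $|S|\le2mr$.

**Step 2: completing the labels.** We recall the argument of Alon et al. (2021). Let $\mathrm{sh}$ count the sets shattered by a class of partial labelings. Initially, $\mathrm{sh}\le(|U|+1)^{2mr}$.

For $y\in U$, consider the subclasses that label $y$ with $+1$ and with $-1$. Their counts sum to at most the count of the class. Indeed, a set shattered by either subclass omits $y$, and a set shattered by both is still shattered by the class after adding $y$.

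Fix a target labeling and scan $U$ in a fixed order. At each point, output the sign whose subclass has the larger count, unless the target has the opposite label. In that case, output the target's label, mark the point, and restrict the class to that label. Each mark at least halves the count. There are thus at most $2mr\log_2(|U|+1)$ marks, and they determine the output.

Every partial labeling therefore extends to a full labeling $\zeta$ from a fixed family of log-cardinality at most $crm\log^2(mn)$. Set $\phi(i)=\frac12\sum_z\zeta(i,z)\in[-m,m]$. By (5), $\tau f-\Gamma^\tau\le m$. Counting the thresholds whose label is forced to be $\tau$ gives $\tau\phi\ge\lfloor\tau f-\Gamma^\tau\rfloor$. We have obtained a family $\mathcal B_m^0$ of approximants for $\mathcal C_{t-1}$ with

$$\tau f\le\tau\phi+\Gamma^\tau+1.\tag{7}$$

**Step 3: the gate.** Take a record of $\mathcal G_t$ with $M\le m$. Call a child *light* if $M_j\le1$. By (5), a light child satisfies (7) with $\phi_j=0$. There are $s\le m$ other children. For each, choose $\phi_j\in\mathcal B^0_{m_j}$ with $m_j=\lceil M_j\rceil\le m$. Then $\sum m_j\le2m$.

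By (4), the vector $\phi=\mathrm{ord}_q((\phi_j+e_j)_j)$ satisfies (7). Since $|\phi_j|\le m$ and $\mathrm{ord}_q((e_j)_j)=0$, we have $|\phi|\le m$. Clipping the $e_j$ to $[-2m,2m]$ therefore leaves $\phi$ unchanged. Rounding them to integers moves $\phi$ by at most $1/2$.

Most light children can be deleted without changing $\phi$. If $q>s+1$, delete the light child with the largest constant and decrease $q$ by one. If there are more than $q+s$ children, delete the light child with the smallest constant. Repeating leaves at most $2s+1$ children.

There are at most $2^{2m}$ choices of the tuple $(m_j)$. Given this tuple, there are at most $\exp(crm\log^2(mn))$ choices of the $\phi_j$. There are at most $(2m+1)^2(4m+1)^{2m+1}$ choices of the number of children, the rank and the constants. Let $\mathcal B_m$ be the set of resulting vectors. ∎

*Proof of Lemma B.2.* **Step 1: slow down the sequence.** Let $\psi_0=0$, and let $\psi_j$ be the projection of $\phi_j$ onto $[\psi_{j-1}-2^{1-j},\psi_{j-1}+2^{1-j}]$. Then

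$$\tau\psi_j\ge\min(\tau\phi_j,\ \tau\psi_{j-1}+2^{1-j}).$$

Since $\sqrt{2^{1-j}g}-2^{1-j}\le g/4$, induction gives

$$v-\tau\psi_j\le\max\big(\sqrt{2^{-j}g},\ g/4\big).$$

Put $z_0=\min(v-g/4,\tau\psi_J)$. Then $2^j(z_0-\tau\psi_j)_+^2\le g$ for every $j$, and

$$v-g/4-z_0\le\sqrt{2^{-J}g}\le g/4+2^{-J}.$$

**Step 2: eliminate $v$ and $g$.** Define

$$F(z)=z-\frac1{4J}\sum_{j=0}^{J-1}2^j(z-\tau\psi_j)_+^2.$$

Step 1 gives $F(z_0)\ge v-g-2^{-J}$. Set $s_j=\psi_J-\psi_j$, so that $|s_j|\le2^{1-j}$. For $z\le\tau\psi_J$,

$$F'(z)\ge1-\frac1{2J}\sum_{j<J}2^j|s_j|\ge0.$$

Hence $F(z_0)\le F(\tau\psi_J)$.

**Step 3: symmetrize the penalty.** The identity $(\tau s)_+^2=\frac12(s^2+\tau s|s|)$ gives

$$F(\tau\psi_J)=\tau\Psi-\frac1{8J}\sum_{j<J}2^js_j^2,\qquad \Psi=s_0-\frac1{8J}\sum_{j<J}2^js_j|s_j|.$$

View $\Psi$ as a function of the increments $d_j=\psi_j-\psi_{j-1}$ on the box $|d_j|\le2^{1-j}$. Its partial derivatives lie in $[1/2,1]$, and $\Psi(0)=0$. Define

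$$u_j=\Psi(d_1,\dots,d_j,0,\dots,0)-\Psi(d_1,\dots,d_{j-1},0,\dots,0).$$

Then $\sum_ju_j=\Psi$ and $|u_j|\le|d_j|$. Finally, $d_j=s_{j-1}-s_j$ implies $\sum_j2^ju_j^2\le6\sum_{j<J}2^js_j^2$. ∎

## C Proof of the generalization bound (Theorem 3.1)

**Step 1: below the window.** Fix a nonempty $S$ of size $s$, and let $Z=\sup_{h\in\mathcal H_0}\sum_{i\in S}\varepsilon_ih(i)$. Lemma A.2 applies to $\mathcal H_{\rm in}$ with $\rho^2=2\log(2d_{\rm in}+4)$, by the finite-class maximal inequality. Hence $\mathbb EZ^2\le cC^2s$.

A leaf record with $M\le1$ has $\Gamma^\tau\ge w^2$. Let $n_\tau$ be the number of $i\in S$ with $\varepsilon_i=\tau$. The record's value in the definition of $\mathfrak R$ is at most

$$w\min(Z,n_\tau)-w^2n_\tau.$$

If $n_\tau\ge s/4$, this is at most $Z^2/s$. Otherwise $Z\ge|\sum_{i\in S}\varepsilon_i|\ge s/2$, and the value is at most $n_\tau/4\le Z^2/s$. Sums do not increase $\mathfrak R$, so $\mathfrak R(\mathcal C_0)\le cC^2$. Theorem B.1 then gives

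$$\mathfrak R(\mathcal C_k)\le r_k:=cC^2(c\log n)^{5k}.$$

We choose the constants so that $r_k\ge\max(1,C^2)$.

**Step 2: inside the window.** Let $\mathcal M$ be the set of functions $F$ computed by formulas over $\mathcal H_0$ of height at most $k$ with

$$\sum_lw_l\sqrt{\min(\pi_l^+,\pi_l^-)}<1,\qquad\text{where }\pi_l^\pm=\frac1n\sum_ia_l^\pm(i).$$

This set is symmetric, since negation exchanges $\pi_l^+$ and $\pi_l^-$.

Given such a formula, let $\tau_l$ attain the minimum. Choose $\sigma_l>\sqrt{\pi_l^{\tau_l}}$ with $\sum_lw_l\sigma_l\le1$. Give leaf $l$ the record with parameters $(h_l,\tau_l,w_l,\lambda=1/\sigma_l)$, and combine the records along the tree.

Each node computes $2f+e$, where $f$ comes from its record and $e$ is a constant. This is clear for leaves and sums. At an order node whose children compute $2f_j+e_j'$, take $e=\mathrm{ord}_q((e_j')_j)$ and $e_j=(e_j'-e)/2$, and keep the formula's ranking. At the root we obtain a record of $\mathcal C_k$ with $F=2f+e$, $M\le1$ and

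$$\Gamma:=\Gamma^++\Gamma^-=\sum_l\frac{w_l}{\sigma_l}a_l^{\tau_l},\qquad\sum_i\Gamma(i)\le n.$$

An order node equals its child of rank $q$. Hence Cauchy–Schwarz gives

$$|F|\le\sum_lw_la_l^+a_l^-\le\sqrt\Gamma.$$

Also $|f|\le\sqrt\Gamma$ by (5). Thus $\|F\|_2,\|f\|_2\le\sqrt n$, and so $|e|\le3$.

By (3), $(af,a^2\Gamma^\pm,M)\in\mathcal C_k$ for every $a>0$. It follows that $\mathbb E\sup\langle\varepsilon,f\rangle\le an+r_k/a$. Optimizing over $a$ yields

$$\mathbb E\sup_{F\in\mathcal M}\langle\varepsilon,F\rangle\le(4\sqrt{r_k}+3)\sqrt n.$$

**Step 3: above the window.** Write $W=\{j+1,\dots,j+k\}$. In the formula of Lemma A.1, cut every branch just above its $(j+1)$-th and its $(j+k+1)$-th order nodes from the root. If the relevant node does not exist, cut just above the leaf.

Each bottom piece is its mass times an element of $\mathcal H_0$, and all its paths have the same $a^\pm_{p,W}$. Each middle piece is therefore $w$ times an element of $\mathcal M$, for any $w$ exceeding its contribution to $\mathcal A_W(\theta,\mu_n)$. The top piece is a formula over $\mathcal M$ with these weights.

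Let $Z_v$ be the variable of Lemma A.2 for $\mathcal M$ and the signs $(\varepsilon_{i,v})_i$. Simultaneously for all $\theta$,

$$\sum_{i,v}\varepsilon_{i,v}R_\theta(x_i)_v\le B\,\mathcal A_W(\theta,\mu_n)\max_vZ_v,\qquad\text{and}\qquad\mathbb E\max_vZ_v^2\le cnr_k.\tag{8}$$

**Step 4: symmetrization.** Put $A(\theta,Q)=\mathcal A_W(\theta,Q)^2$. This is concave in $Q$, because $(\pi_p)_p\mapsto(\sum_p|\Phi_p|\sqrt{\pi_p})^2$ is concave and nondecreasing. For an independent second sample with empirical input law $\mu_n'$, concavity gives

$$A(\theta,\bar\mu)\ge\mathbb E'A\Big(\theta,\frac{\mu_n+\mu_n'}2\Big),\qquad 2A\Big(\theta,\frac{\mu_n+\mu_n'}2\Big)\ge A(\theta,\mu_n)+A(\theta,\mu_n').$$

The pooled measure is unchanged when examples are swapped between the samples. Use the first inequality, insert random signs, and then use the second. For every $\lambda>0$ this gives

$$\mathbb E\sup_\theta\big[\mathrm{gen}(\theta)-2\lambda A(\theta,\bar\mu)\big]\le2\,\mathbb E\sup_\theta\Big[\frac1n\sum_i\varepsilon_i\ell(R_\theta(X_i),Y_i)-\lambda A(\theta,\mu_n)\Big].\tag{9}$$

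We use the one-step form of the contraction inequality of Maurer (2016): if $\psi(\theta)-\psi(\theta')\le\|z(\theta)-z(\theta')\|_2$ for all $\theta,\theta'$, then for any function $g$,

$$\mathbb E\sup_\theta[\varepsilon\psi(\theta)+g(\theta)]\le\mathbb E\sup_\theta\Big[\sqrt2\sum_v\varepsilon_vz_v(\theta)+g(\theta)\Big].$$

Apply it to each $i$ in turn, and then apply (8). The right side of (9) is at most

$$2\,\mathbb E\sup_{a\ge0}\Big[\frac{\sqrt2LB}{n}\,a\max_vZ_v-\lambda a^2\Big]\le\frac{cL^2B^2r_k}{\lambda n}.$$

Thus $\mathbb E\,\mathrm{gen}(\hat\theta)\le2\lambda\,\mathbb EA(\hat\theta,\bar\mu)+cL^2B^2r_k/(\lambda n)$. Optimizing over $\lambda$ proves the theorem. ∎

## D Proofs of the lower bounds

In all three constructions, $\mathrm{gen}(\hat\theta)=\frac1n\sum_iY_iR_{\hat\theta}(X_i)$. We set $\mathrm{sgn}(0)=1$.

### Proof of Theorem 3.2

Number the gates from the input. Let $\nu^\tau$ be $\nu$ conditioned on all gates of sign $\tau$ firing. Since $\alpha\nu^\tau\le\nu$, there is a law $\nu^0$ with

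$$\nu=\tfrac\alpha2\nu^++\tfrac\alpha2\nu^-+(1-\alpha)\nu^0.$$

**The network.** On input $(x,t)\in\mathbb R^m\times\mathbb R^k$, it computes

$$z_0=\langle w,x\rangle,\qquad z_j=s_j\,\mathrm{ReLU}\big(s_j(z_{j-1}+t_j)\big),$$

and outputs $z_k$. Gate $j$ has sign $s_j$. The main paths start at $x$ and have mass $\|w\|_1$. The side paths start at $t$ and have mass $k$.

Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix. We only use $w=\frac1m\sum_rb_rh_r$ with $b\in\{\pm1\}^m$. Then $\langle w,h_r\rangle=b_r$ and $\|w\|_1\le\sqrt m\,\|w\|_2=\sqrt m$.

**The distribution.** Independently draw $\omega^+\sim\nu^+$, $\omega^-\sim\nu^-$, $\omega^0\sim\nu^0$, a uniform row $r$ and a uniform sign $\xi$.

With probability $1-\alpha$, set $x=0$. Choose the $t_j$ successively so that $s_j(z_{j-1}+t_j)=2\omega_j^0-1$. The firing pattern is then $\omega^0$.

Otherwise, call the point *informative* and set $x=\xi h_r$. Let $z_j^\pm$ be the value of $z_j$ when $z_0=\pm1$. Choose the $t_j$ successively so that

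$$s_j\big(z_{j-1}^{-s_j}+t_j\big)=\big(2\omega_j^{-s_j}-1\big)/k.$$

The gap $z_j^+-z_j^-$ starts at 2 and decreases by 0 or $1/k$ at each step, so it stays in $[1,2]$. Consequently gate $j$ fires when $z_0=s_j$, and it follows $\omega^{-s_j}_j$ when $z_0=-s_j$. The firing pattern is therefore $\omega^{z_0}$.

In all cases $|z_j|\le3$ and $|t_j|\le4$, and $t$ does not depend on $w$.

**The estimator.** Let $S_r$ be the sum of $\xi_iY_i$ over the informative examples with row $r$. Take $b_r=\mathrm{sgn}(S_r)$. The signs $\xi_i$ are independent of the products $\xi_iY_i$ and of the rows, hence of $b$. Thus the values $z_0=\xi_ib_{r_i}$ are independent uniform signs, and the training patterns are iid with law $\nu$. A fresh pattern also has law $\nu$.

The output is an offset plus, on informative points, $\frac12(z_k^+-z_k^-)\xi b_r$. The offset and the gap do not depend on the rows, signs or labels. Hence

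$$\mathbb E\,\mathrm{gen}(\hat\theta)\ge\frac1{2n}\sum_r\mathbb E|S_r|.$$

With $u=\alpha n/m\ge1$, we have $\mathbb ES_r^2=u$ and $\mathbb ES_r^4\le3u^2+u\le4u^2$. Hölder's inequality gives $\mathbb E|S_r|\ge\sqrt u/2$, which proves the claim. ∎

### Proof of Theorem 4.1

In this proof and the next, an *encoding* assigns an input vector to each point of a finite set. The *active mass* at a point is $\sum_p|\Phi_p|a_p$. Each estimator selects among finitely many networks. We place these side by side in one architecture and give zero weights to the unused ones.

Let $s_k=2(b2^b)^k$. We construct an encoding of $s_k$ points such that every subset has its indicator computed by a network with:

- at most $k$ gates per path, all positive;
- path-norm at most $N_k=(15\cdot2^b)^k$;
- active mass at most $5^k$ at every point.

For $k=0$, use the indicators themselves as input coordinates.

For the induction step, write the $s_{k+1}$ points as pairs $(r,j)\in\mathbb F\times\{1,\dots,b\}$, where $\mathbb F$ is the field with $2^bs_k$ elements. For $a\in\mathbb F$, let $h_a(r)$ consist of the first $\log_2s_k$ coordinates of $ar$ in a fixed basis over $\mathbb F_2$. For uniform $a$, two distinct rows collide with probability $1/s_k$. Encode $(r,j)$ by the previous encodings of all the $h_a(r)$, together with the bits $\sigma_j$ for all $\sigma\in\{0,1\}^b$.

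Given a subset, group the rows by the pattern $\sigma$ that the subset induces on them. Split each group into chunks $V$ of at most $s_k/2$ rows, using at most $3\cdot2^b$ chunks in total. For each chunk,

$$\mathbf 1_{r\in V}\,\sigma_j=\mathrm{ReLU}\Big(2\,\mathbb E_a\mathbf 1_{h_a(V)}(h_a(r))+\sigma_j-2\Big),$$

because the average equals 1 on $V$ and is at most $1/2$ elsewhere. Compute the inner indicators by induction, and sum over the chunks.

The path-norm is at most $3\cdot2^b(2N_k+3)\le N_{k+1}$. At most one new gate fires at any point, so the active mass is at most $2\cdot5^k+3\le5^{k+1}$. Each step multiplies the input dimension by at most $2n$.

For $n=s_k$, inequality (1) gives $\mathcal A_{\{1,\dots,k\}}^2\le(75\cdot2^b)^k\le(75/b)^kn$. Let $X$ be uniform on the $n$ points, and output the indicator of the points whose training labels have a positive sum. Each point is sampled exactly once, with label $+1$, with probability at least $1/(2e)$. Hence $\mathbb E\,\mathrm{gen}(\hat\theta)\ge1/(2e)$. ∎

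### Proof of Theorem 4.2

Clipping a Gaussian far in its tail closes a gate with small probability, and costs much less than that probability in norm. We repeat this at every layer.

**Step 1: the clipping level.** Let $Z$ be standard Gaussian, let $\chi$ be the projection onto $[-t,t]$, and set $\eta=\mathbb P(Z>t)$. Integration by parts gives $\mathbb E Z\chi(Z)=1-2\eta$. Since $\mathbb P(Z>t+u)\le\eta e^{-tu}$,

$$\mathbb E\chi(Z)^2-(1-2\eta)^2=\min_a\mathbb E(\chi(Z)-aZ)^2\le\mathbb E(|Z|-t)_+^2\le4\eta/t^2.$$

Thus $\kappa_t:=(\mathbb E\chi(Z)^2)^{1/2}/(1-2\eta)$ equals $1+O(\eta/t^2)$. Fix a large $t$ and a number $\kappa>\kappa_t$ such that

$$\kappa(1-\eta)^{\beta/2}<1.$$

**Step 2: the induction statement.** The constants $T\geq1$, $m$ and $N_0\geq1$ will be chosen large, in this order. For $b\in\mathbb R^s$, let

$$\|b\|=s^{-1/2}\|b\|_2+\|b\|_\infty/T.$$

Call $(s,k,N,\Gamma)$ *realizable* if some encoding of $\{\pm1\}\times\{1,\dots,s\}$ has the following property. For every $b$, the function $(\xi,r)\mapsto\xi b_r$ is computed by a network with at most $k$ gates per path, all positive, with path-norm at most $N\|b\|$ and active mass at most $\Gamma\|b\|$ everywhere.

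The tuple $(1,0,N_0,N_0)$ is realizable. We show that if $(s,k,N,\Gamma)$ is realizable with $N,\Gamma\ge N_0$, then so is

$$\big(ms,\ k+1,\ \kappa\sqrt m\,N,\ \kappa\sqrt{(1-\eta)m}\,\Gamma\big).\tag{10}$$

**Step 3: one layer.** Index the new points by $(\xi,r,j)\in\{\pm1\}\times\mathbb Z_s\times\{1,\dots,m\}$. Their encoding lists the old encodings of $(\xi\sigma_j,r-a_j)$ for all $a\in\mathbb Z_s^m$ and $\sigma\in\{\pm1\}^m$. It also contains $\xi$ times the one-hot vector of $(r,j)$.

By homogeneity, assume $\|b\|=1$. Let $v^2\le1$ be the mean square of the entries of $b$. Draw $a$ and $\sigma$ uniformly, and let $Z'$ be $m^{-1/2}$ times a sum of $m$ further independent signs. Define the random vector $\psi\in\mathbb R^s$ by

$$\psi_r=\chi\Big(m^{-1/2}\sum_{i=1}^m\sigma_ib_{r+a_i,i}+\sqrt{1-v^2}\,Z'\Big).$$

Apply the old network for $\psi$ to the block $(a,\sigma)$ of the encoding. Since $\chi$ is odd, it computes

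$$z=\xi\sigma_j\psi_{r-a_j}=\chi(e+V),\qquad e=\xi b_{r,j}/\sqrt m.$$

Here $V$ is distributed as a sum of independent symmetric terms, each bounded by $T/\sqrt m$, with total variance in $[1-T^2/m,1]$.

By the Berry–Esseen theorem, both $V$ and the argument of $\chi$ in $\psi_r$ are within $o(1)$ of $Z$ in Kolmogorov distance. Here and below, $o(1)$ refers to $m\to\infty$, uniformly in $s$, $b$ and the point. Using the symmetry of $V$ for the first identity, we get

$$\mathbb Ez=\tfrac12\int_{-e}^e\mathbb P(|V+u|<t)\,du=e\,(1-2\eta+o(1)),$$

$$\mathbb P(z>-t)=1-\eta+o(1),\qquad \rho:=(\mathbb E\|\psi\|^2)^{1/2}\le(1-2\eta)\kappa_t+t/T+o(1).$$

Since $z\ge-t$, the finite average

$$\frac{\sqrt m}{1-2\eta}\,\mathbb E\big[\mathrm{ReLU}(z+t)-t\big]$$

is a network computing $\xi\hat b_{r,j}$, where $|\hat b-b|\le o(1)|b|$ coordinatewise. By Cauchy–Schwarz, its path-norm and its active mass are respectively at most

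$$\frac{\sqrt m}{1-2\eta}(N\rho+2t)\qquad\text{and}\qquad\frac{\sqrt m}{1-2\eta}\Big(\Gamma\rho\sqrt{1-\eta+o(1)}+2t\Big).$$

Repeat the construction on the successive residuals, starting with $b-\hat b$, and add the networks in parallel. The residual norms decay geometrically, so both costs grow by a factor $1+o(1)$. After finitely many rounds, the remaining residual is represented linearly on the one-hot coordinates at arbitrarily small cost. As $\kappa>\kappa_t$, sufficiently large $T$, $m$ and $N_0$ give (10). We also take $(1-\eta)m\ge1$, so that the condition $N,\Gamma\ge N_0$ persists.

**Step 4: conclusion.** Let $n=m^k$. Every $b\in\{\pm1\}^n$ has $\|b\|\le2$. For any distribution $Q$ on the encoded points, Hölder's inequality gives

$$\sum_p|\Phi_p|(\mathbb E_Qa_p)^\beta\le\|\Phi\|_1^{1-\beta}\Big(\mathbb E_Q\sum_p|\Phi_p|a_p\Big)^\beta\le2N_0\sqrt n\,\big(\kappa(1-\eta)^{\beta/2}\big)^k.$$

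This is at most $n^{1/2-\gamma}$ for some $\gamma>0$ and all large $k$. Each step replaces the input dimension $d$ by $(2s)^md+ms$, so $\log d_{\rm in}=O_\beta(\log^2n)$.

Let $X$ encode a uniform pair $(\xi,r)$. Set $S_r=\sum_{i:r_i=r}\xi_iY_i$ and $b_r=\mathrm{sgn}(S_r)$. Then $\mathrm{gen}(\hat\theta)=\frac1n\sum_r|S_r|$. Each $r$ is sampled exactly once with probability at least $1/e$, which finishes the proof. ∎

## E Related works

**Bounds that use activations.** The closest results are those of Awasthi et al. (2024) and Li et al. (2026), for one hidden layer. In that case, the contribution of the hidden neurons to $\mathcal A_{\{1\}}$ is the sum of their masses times the square roots of their firing rates. This is at most $\sqrt{s\kappa}$ for $s$ neurons of unit mass with at most $\kappa$ active per input. Theorem 3.1 thus gives the dependence on $s$ and $\kappa$ found by Li et al., in a different input geometry and with a larger power of the logarithm. The distinction between activations and half-activations does not arise with a single ReLU layer.

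Muthukumar & Sulam (2023) treat deep networks by PAC-Bayes methods. They require stable inactive sets, and their bound involves an effective width. Liang et al. (2025) study a data-weighted path-norm for two-layer networks, derived from flatness, whose rates suffer from the curse of dimensionality. The product of total and active mass in (1) resembles the mistake bound of Winnow for threshold functions (Littlestone, 1988).

**Borrowed techniques.** Half-activations are a real-valued analogue of the two players' strategies in the game of Karchmer & Wigderson (1990). Penalized Rademacher complexities follow Liang, Rakhlin & Sridharan (2015). The route from Rademacher complexity to shattering, uniform covers and localized chaining appears in Srebro et al. (2010). Step 2 of Lemma B.1 is due to Alon et al. (2021). The successive projections in Theorem B.1 adapt the method of Lepski (1990). Theorem 4.1 combines the grouping of rows by pattern of Lupanov (1958) with the filter of Bloom (1970).
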